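\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,braket}
\usepackage[mathscr]{eucal}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Exp}{\mathbb E}
\newcommand{\A}{\mathsf A}
\newcommand{\B}{\mathsf B}
\newcommand{\R}{\mathsf R}
\newcommand{\M}{\mathsf M}
\newcommand{\Ls}{\mathsf L}
\newcommand{\Env}{\mathsf E}
\newcommand{\Mh}{{\widehat{\mathsf M}}}
\newcommand{\N}{\mathscr N}
\newcommand{\D}{\mathscr D}
\newcommand{\Enc}{\mathscr E}
\newcommand{\F}{\mathscr F}
\newcommand{\Qu}{Q_{\rm u}}
\newcommand{\Pex}{P_{\rm ex}}
\newcommand{\Pud}{P_{\rm ud}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
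\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title[Quantum communication without undetected errors]
{Quantum communication without undetected errors:\\
an unambiguous discrimination approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entanglement recovery is dual to minimum-error discrimination of a Weyl orbit.
We ask which rates survive when the discrimination must be unambiguous. The
decoder may then declare failure with vanishing probability, but an accepted
output must have fidelity exactly one. We prove a one-shot packing bound for
such exact codes. For finite-dimensional channels it gives a single-letter
achievable rate and a regularized capacity formula. Unassisted exact codes
attain the full quantum capacity of the amplitude-damping channel and, under a
mean-photon-number constraint, of the pure-loss and quantum-limited amplifier
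channels. Exact transmission is impossible over every qubit-to-qubit channel
not unitarily equivalent to amplitude damping, and over phase-insensitive
Gaussian channels with any noise above the quantum limit.
\end{abstract}

\maketitle

\section{Introduction}

A quantum code can fail in two ways. Bob may announce that decoding was
unsuccessful, or he may unknowingly hold the wrong state. The fidelity criterion
behind the quantum capacity $Q(\N)$ of a channel $\N$ charges equally for both
events. In this paper, we forbid the second event and ask how much of the
capacity remains.

The coding theorem \cite{Lloyd,Shor,Devetak} achieves the coherent information
$I(\R\rangle\B)_\rho=H(\B)_\rho-H(\R\B)_\rho$ of any channel output
$\rho_{\R\B}$ with a pure reference-input state. In Lloyd's packing picture,
each codeword occupies about $2^{nH(\R\B)}$ of the $2^{nH(\B)}$ dimensions
available to Bob. Decoupling \cite{HHWY,BCY} and Petz recovery
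\cite{CW,Cheng26} turn this picture into bounds on the infidelity. These bounds
are exponentially small, but they do not let Bob tell whether his output is
correct.

Our starting point is the discrimination approach of Cheng \cite{Cheng26}. It
rests on the identity \cite{KRS,Jencova} between the optimal error in recovering
a maximally entangled state $\Phi_{\M\Mh}$ of Schmidt rank $d$ from
$\theta_{\M\B}$ and the minimum error in discriminating the $d^2$ Weyl rotations
$W_z\theta_{\M\B}W_z^\dagger$. State discrimination has a second standard
criterion: an \emph{unambiguous} measurement may be inconclusive but is never
wrong. For a pure state $\theta_{\M\B\Env}$, its optimal success probability
$\Pud$ obeys a parallel identity (Theorem~\ref{thm:duality}):
\begin{equation}
\begin{aligned}
 \max\{p:(\id_\M\otimes\D)(\theta_{\M\B})=p\,\Phi_{\M\Mh}\}
 &=\Pud\Bigl(\bigl\{\tfrac1{d^2},W_z\theta_{\M\B}W_z^\dagger\bigr\}_z\Bigr)\\
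 &=\max\Bigl\{\Tr\sigma_\Env:
   0\leq\tfrac{I_\M}{d}\otimes\sigma_\Env\leq\theta_{\M\Env}\Bigr\},
\end{aligned}
\label{eq:duality}
\end{equation}
where $\D$ may decrease the trace. The associated coding task is to achieve
$\D\circ\N^{\otimes n}\circ\Enc=p_n\id$ with $p_n\to1$. Equivalently, the code
must turn $n$ channel uses into a perfect erasure channel with vanishing erasure
probability. We call such codes \emph{exact}, and call the supremum $\Qu(\N)$ of
their rates the \emph{unambiguous quantum capacity}.

The classical counterpart is the zero-undetected-error capacity
\cite{Forney,ACZ}. Pinsker and Sheverdyaev \cite{PS} and Csisz\'ar and Narayan
\cite{CN} found conditions under which it equals the Shannon capacity.
Unambiguous decoding of classical messages sent through quantum channels was
studied in \cite{TKG,DSW}.

For quantum messages, exact heralded recovery is known as probabilistic or
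unambiguous error correction \cite{KU,HD,WC,KPP,DJM}. Horodecki and Demianowicz
\cite{HD} showed that it is impossible for almost all channels. Kukulski,
Pawela, and Pucha{\l}a \cite{KPP} gave algebraic criteria and Choi-rank
conditions for a nonzero success probability, and Alhejji \cite{Alhejji} related
the task to erasure simulation. Postselected communication \cite{JRW} is a
different regime, in which the success probability may vanish. For amplitude
damping with parameter $\gamma<1/2$, the dual-rail encoding produces an erasure
channel \cite{DGJZ}, so stabilizer erasure codes \cite{BDS} give exact codes of
rate $(1-2\gamma)/2$. At $\gamma=0.1$ this is $0.4$, whereas $Q\approx0.71$.
For pure loss, Winnel et al.\ \cite{Winnel} distill exactly pure entanglement at
the two-way capacity by interactive photon counting. We know of no earlier
unassisted exact code that reaches the capacity of these channels.

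In this paper, we prove an exact form of the packing argument. If a source
$\omega_{\R\B}$ has rank $m$, then exact codes of dimension $d$ succeed with
probability close to $\Tr\omega$ once
\begin{equation}
 d\,m\,\|\omega_\B\|\ll1,
 \label{eq:intro-packing}
\end{equation}
up to a power of $\log(dm)$ (Theorem~\ref{thm:coding}). The rank appears because
an error of tiny probability cannot be ignored unless it can be detected. For
amplitude damping, pure loss, and quantum-limited amplification, counting
excitations detects all atypical errors, and \eqref{eq:intro-packing} gives
\[
 \Qu(\N)=Q(\N),
\]
with a mean-photon-number constraint on both sides in the bosonic cases. Below
capacity, the failure probability decays exponentially. We determine $\Qu$ for
all channels from a qubit to a qubit and for all single-mode phase-insensitive
Gaussian channels (Theorems~\ref{thm:qubit} and~\ref{thm:bosonic}). For
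maximally entangled inputs of fixed excitation number, sent through pure loss or,
at no more than half filling, through amplitude damping, the Petz--R\'enyi bound
of \cite{Cheng26} holds at orders $\alpha\in[2/3,1)$ with every error heralded.
The price is a prefactor logarithmic in the dimensions
(Proposition~\ref{prop:renyi}).

The main difficulty is that the operator inequality in \eqref{eq:duality} is
unstable under perturbations, so smoothing is unavailable. It would suffice for
the images of the code under different errors to be linearly independent and
well conditioned. Under \eqref{eq:intro-packing}, however, they can be linearly
dependent for \emph{every} code (Remark~\ref{rem:koszul}). We therefore decode in
two stages. A dimension-free estimate for an inverse Gram matrix first splits
off a few exact ebits. Their presence then suppresses the term that obstructs
concentration of the Gram matrix.

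Section~\ref{sec:duality} defines exact codes and proves \eqref{eq:duality}.
Section~\ref{sec:coding} proves the one-shot theorem.
Section~\ref{sec:capacity} derives capacity bounds for finite-dimensional
channels, and Section~\ref{sec:channels} treats qubit and bosonic channels.
Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:aux} states the
standard tools that we use.

\section{Exact codes and operational duality}
\label{sec:duality}

Systems are finite dimensional, except for the bosonic modes in
Section~\ref{sec:channels}. An \emph{operation} is a completely positive,
trace-nonincreasing map. We write $\|\cdot\|$ for the operator norm and $X^+$
for the Moore--Penrose inverse, and $\log$ has base two. Identity tensor factors
are often suppressed. For $|\M|=|\Mh|=d$, let $\Phi_{\M\Mh}$ be the projection
onto $d^{-1/2}\sum_i\ket i\ket i$. The Weyl unitaries $W_1=I,\ldots,W_{d^2}$ on
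$\M$ satisfy $\sum_zW_zT_{\M\B}W_z^\dagger=dI_\M\otimes\Tr_\M T_{\M\B}$.

An \emph{exact generation code} for $\N_{\A\to\B}$, with dimension $d$ and
success probability $p$, consists of a pure state $\psi_{\M\A}$ and an operation
$\D_{\B\to\Mh}$ such that
\[
 (\id_\M\otimes(\D\circ\N))(\psi_{\M\A})=p\,\Phi_{\M\Mh}.
\]
An \emph{exact transmission code} consists of a channel $\Enc$ and an operation
$\D$ with $\D\circ\N\circ\Enc=p\id$ on a $d$-dimensional system. The capacity
$\Qu(\N)$ is the supremum of $\liminf_n\frac1n\log d_n$ over sequences of exact
transmission codes for $\N^{\otimes n}$ with $p_n\to1$. No classical
communication or shared resource is allowed. Completing $\D$ to a channel shows
that $\Qu\leq Q$.

For $\theta_{\M\B}\geq0$, let $\Pex(\theta)$ be the largest $p$ such that some
operation on $\B$ maps $\theta_{\M\B}$ to $p\,\Phi_{\M\Mh}$. For an ensemble
$\{q_z,\theta^z\}_z$, let $\Pud$ be the maximum of
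$\sum_zq_z\Tr[\theta^zT^z]$ over $T^z\geq0$ with $\sum_zT^z\leq I$ and
$\Tr[\theta^{z'}T^z]=0$ for $z'\neq z$. The proof below adapts the argument for
minimum error given in \cite{Cheng26}.

\begin{theorem}[Unambiguous duality]
\label{thm:duality}
Every pure state $\theta_{\M\B\Env}$ satisfies \eqref{eq:duality}.
\end{theorem}

\begin{proof}
The formula $T=(\id_\M\otimes\D^*)(\Phi)$ identifies operations $\D$ with
operators $T\geq0$ satisfying $\Tr_\M T\leq I_\B/d$. The numbers
$\Tr[TW_z\theta_{\M\B}W_z^\dagger]$ are the diagonal entries of the decoded
operator in the Bell basis $\{W_z^\dagger\ket\Phi\}_z$. That operator is positive,
so it is proportional to $\Phi$ exactly when the entries with $z\neq1$ vanish.
In this case $\{W_zTW_z^\dagger\}_z$ is an unambiguous measurement with the same
success probability. Conversely, given an unambiguous measurement $\{T^z\}_z$,
put $T=d^{-2}\sum_zW_z^\dagger T^zW_z$. The Weyl unitaries form a group up to
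phases, so the entries with $z\neq1$ vanish. The entry with $z=1$ is the average
success probability, and $\Tr_\M T\leq I_\B/d$. This proves the first equality.

If an operation on $\B$ leaves $\M\Mh$ in $p\,\Phi$, then it leaves $\M\Mh\Env$
in $\Phi\otimes\sigma_\Env$ with $\Tr\sigma_\Env=p$. Tracing out $\Mh$ gives
$I_\M/d\otimes\sigma_\Env\leq\theta_{\M\Env}$. Conversely, assume this inequality
and let $\chi$ purify $\sigma_\Env$. By Lemma~\ref{lem:douglas}, a contraction on
$\B$ maps $\ket\theta$ to $\ket\Phi\otimes\ket\chi$. Bob applies it and discards
his part of $\chi$.
\end{proof}

\section{Failure analysis of one-shot exact entanglement generation}
\label{sec:coding}

A \emph{source} for $\N$ is a nonzero operator on a finite-dimensional space of
the form
\begin{equation}
 \omega_{\R\B}=(\id_\R\otimes(\F\circ\N))(\ket\phi\!\bra\phi_{\R\A}),
 \qquad\|\phi\|\leq1,
 \label{eq:source}
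\end{equation}
where $\F$ is an operation. We use $\B$ for whichever system Bob currently
holds. The channel itself need not be finite dimensional.

\begin{theorem}[One-shot packing bound for exact codes]
\label{thm:coding}
Let $\omega_{\R\B}$ be a source for $\N$ of rank $m$. For all integers $d\geq2$
and $L\geq1$, there is an exact generation code of dimension $d$ with
\begin{equation}
 p\geq\Tr\omega-22L^3\sqrt{d\,m\,\|\omega_\B\|}
 -\frac{7\bigl(1+\ln(4d^2L^2m)\bigr)}{L}.
 \label{eq:one-shot}
\end{equation}
Its preparation satisfies $\supp\psi_\A\subseteq\supp\phi_\A$.
\end{theorem}

Section~\ref{sec:ensemble} describes the ensemble. Sections~\ref{sec:gram}
and~\ref{sec:inverse} give the two estimates, and Section~\ref{sec:proof}
combines them. Section~\ref{sec:transmission} passes to transmission codes.

\subsection{The encoding ensemble and its exact decoders}
\label{sec:ensemble}

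Write $\omega=\sum_{k=1}^m\lambda_k\ket{v_k}\!\bra{v_k}$ with orthonormal $v_k$,
and let $\Pi$ be its support projection. Put $\Env=\mathbb C^m$ and
$\Lambda=\operatorname{diag}(\lambda_k)$. For an orthonormal basis $\{\ket x\}$
of $\R$, define $K_x:\Env\to\B$ by $K_x\ket k=(\bra x\otimes I_\B)\ket{v_k}$.
Then
\begin{equation}
 \sum_xK_x^\dagger K_x=I_\Env,\qquad
 \sum_xK_x\Lambda K_x^\dagger=\omega_\B,\qquad
 \mu:=\sum_xK_xK_x^\dagger=\Tr_\R\Pi .
 \label{eq:kraus}
\end{equation}

We use the Gaussian version \cite{HSW} of the random subspace ensemble. Let
$G:\R\to\M$ have independent standard complex Gaussian entries, with
$\Exp|G_{ix}|^2=1$. Define
\[
 X_i=\sum_xG_{ix}K_x,\qquad
 X=\sum_{i=1}^{|\M|}\bra i\otimes X_i:\Mh\Env\longrightarrow\B .
\]
The unnormalized encoded output is
\begin{equation}
 \theta^G:=\frac{G\omega G^\dagger}{|\M|}
 =(I_\M\otimes X)(\Phi_{\M\Mh}\otimes\Lambda)(I_\M\otimes X)^\dagger .
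 \label{eq:output}
\end{equation}
The Gram matrix $X^\dagger X$ has mean $I$. If $0\leq\Sigma\leq X^\dagger X$,
Lemma~\ref{lem:douglas} shows that Bob can apply the contraction
$\Sigma^{1/2}X^+$, with the effect
\begin{equation}
 \theta^G\longmapsto
 \Sigma^{1/2}(\Phi_{\M\Mh}\otimes\Lambda)\Sigma^{1/2}.
 \label{eq:decoder}
\end{equation}

To select a code, put $\nu(G)=\|G\phi\|^2/|\M|$. This is positive almost surely
and has mean at most one, and $\theta^G/\nu(G)$ is a source with a normalized
preparation. For any $f\geq0$ and $a>0$, we therefore have
\begin{equation}
 \Exp f(G)\geq a\quad\Longrightarrow\quad
 f(G)/\nu(G)\geq a\ \text{ for some }G.
 \label{eq:select}
\end{equation}

\subsection{Concentration of the Gram matrix}
\label{sec:gram}

Ma, Tan, and Wright \cite{MTW} showed that random codes have nearly orthogonal
images under orthogonal unitary errors. For a general source, two parameters
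enter:
\[
 u(\omega)=\|\Tr_\R\Pi\|,\qquad
 v(\omega)=\|\Gamma\|,\qquad
 \Gamma=\sum_{x,y}\ket x\!\bra y\otimes K_y^\dagger K_x .
\]
The operator $\Gamma$ is Hermitian, and
\begin{equation}
 v(\omega)\leq\min\{1,\|\Tr_\B\Pi\|\}.
 \label{eq:v-bound}
\end{equation}
Indeed, write a vector of $\R\Env$ as
$e=\sum_x\ket x\otimes e_x=\sum_ka_k\otimes\ket k$, and put
$f_{kl}=(\bra{a_k}\otimes I_\B)\ket{v_l}$. Then
\[
 \langle e,\Gamma e\rangle
 =\sum_{x,y}\langle K_ye_x,K_xe_y\rangle
 =\sum_{k,l}\langle f_{lk},f_{kl}\rangle .
\]
By Cauchy--Schwarz, the modulus is at most $\sum_{x,y}\|K_xe_y\|^2=\|e\|^2$, and
also at most $\sum_{k,l}\|f_{kl}\|^2=\sum_k\bra{a_k}\Tr_\B\Pi\ket{a_k}$.

Tensoring $\omega$ with a maximally entangled state $\Phi_L$ of Schmidt rank $L$
replaces $K_x$ by $L^{-1/2}\ket a\otimes K_x$, for $a=1,\ldots,L$. Both $\mu$ and
$\Gamma$ acquire the tensor factor $I/L$, so
\begin{equation}
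 u(\Phi_L\otimes\omega)=\frac{u(\omega)}L,\qquad
 v(\Phi_L\otimes\omega)=\frac{v(\omega)}L\leq\frac1L .
 \label{eq:seed}
\end{equation}

\begin{lemma}
\label{lem:gram}
Let $|\M|=d$, $\kappa=\max\{\sqrt{d\,u(\omega)},v(\omega)\}$, and
$\ell\geq1+\ln(2d|\R|m)$. Then
\[
 \Exp\Pex(\theta^G)\geq(1-7\ell\kappa)\Tr\omega .
\]
\end{lemma}

\begin{proof}
Take $\Sigma=(1-\|X^\dagger X-I\|)_+I$ in \eqref{eq:decoder} and discard $\Env$.
It then suffices to prove $\beta:=\Exp\|X^\dagger X-I\|\leq7\ell\kappa$ when
$\ell\kappa\leq1/7$.

Let $X'$ be an independent copy of $X$. The matrices $X_\pm=(X\pm X')/\sqrt2$ are
again independent copies, so Jensen's inequality gives
\[
 \beta\leq\Exp\|X^\dagger X-X'^\dagger X'\|
 =\Exp\|X_+^\dagger X_-+X_-^\dagger X_+\|\leq2\Exp\|X^\dagger X'\| .
\]
Given $X$, the matrix $Z=X^\dagger X'$ is a Gaussian series with
\[
 \Exp_{X'}ZZ^\dagger=dX^\dagger\mu X,\qquad
 \Exp_{X'}Z^\dagger Z=I_\Mh\otimes\widetilde X^\dagger\widetilde X,\qquad
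 \widetilde X:=\sum_x\ket x\otimes X^\dagger K_x .
\]
The matrix $\widetilde X$ is itself a Gaussian series, with
\[
 \Exp\widetilde X^\dagger\widetilde X=d\sum_xK_x^\dagger\mu K_x,\qquad
 \Exp\widetilde X\widetilde X^\dagger
 =I_\Mh\otimes\sum_{x,y,s}\ket x\!\bra y\otimes K_s^\dagger K_xK_y^\dagger K_s
 =I_\Mh\otimes\Gamma^2 .
\]
Both operators have norm at most $\kappa^2$. Applying Lemma~\ref{lem:series} to
$Z$ and to $\widetilde X$, and using $\Exp\|X\|^2\leq1+\beta$, we find
\[
 \beta^2\leq8\ell\bigl(\kappa^2\Exp\|X\|^2+\Exp\|\widetilde X\|^2\bigr)
 \leq8\ell\kappa^2(1+\beta+2\ell)\leq8(\ell\kappa)^2(3+\beta).
\]
Hence $\beta\leq8(\ell\kappa)^2+\sqrt{24}\,\ell\kappa\leq7\ell\kappa$.
\end{proof}

\begin{remark}
\label{rem:koszul}
The parameter $v$ reflects a real obstruction. Identify $w$-photon states with
homogeneous polynomials of degree $w$. An amplifier error that adds $j$ photons
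multiplies a codeword $f_i$ by a polynomial of degree $j$. For $j\geq w$, the
relations $f_1\cdot(f_2q)=f_2\cdot(f_1q)$ make $X^\dagger X$ singular for every
code of dimension at least two. Such $j$ are typical when the gain is at least two.
\end{remark}

\subsection{The inverse Gram matrix}
\label{sec:inverse}

The next lemma assumes nothing about $u$ or $v$. It finds an operator $C$ on
$\Env$ alone which barely disturbs the source and almost avoids the large
eigenvalues of the inverse Gram matrix. The choice of $C$ is suggested by an
observation of Flanders \cite{Flanders}: every element of a linear space of
matrices maps the kernel of an element of maximal rank into the range of that
element.

\begin{lemma}
\label{lem:inverse}
Suppose $\Tr\omega=1$. Let $|\M|=D$ and $\delta=m\|\omega_\B\|$, and assume
$D\delta\leq1$. For $t>0$, define
\[
 S=(X^\dagger X+tI)^{-1},\quad
 P=I_\B-XSX^\dagger,\quad
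 C=\sum_xK_x^\dagger PK_x,\quad
 \Delta=(S-I)_+,\quad
 \overline\Delta=\frac1D\Tr_\Mh\Delta .
\]
Then $0\leq C\leq I$, $\Tr[\Lambda(I-C)]\leq D\delta$, and
\begin{equation}
 \Exp\Tr[\Lambda C\overline\Delta C]\leq7\sqrt{D\delta}+2t .
 \label{eq:inverse}
\end{equation}
\end{lemma}

\begin{proof}
The operator $XSX^\dagger$ lies between $0$ and $I$ and has rank at most $Dm$.
Thus $0\leq C\leq I$, and \eqref{eq:kraus} gives
$\Tr[\Lambda(I-C)]=\Tr[\omega_\B XSX^\dagger]\leq D\delta$.

Fix $i$ and put $J=\ket i\otimes I_\Env$, $S_{ii}=J^\dagger SJ$, and $Y=XSJ$.
Then
\begin{equation}
 0\leq X_i^\dagger Y=I-tS_{ii}\leq I,\qquad Y^\dagger Y\leq S_{ii}.
 \label{eq:Y}
\end{equation}
Let $\partial_x$ be the Wirtinger derivative with respect to $G_{ix}$, so that
$\partial_xX=K_xJ^\dagger$ and $\partial_xX^\dagger=0$. Differentiating the inverse
gives $\partial_x(XS)=PK_xJ^\dagger S$, and hence
\[
 \partial_xY=PK_xS_{ii},\qquad
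 \partial_xP=-PK_xY^\dagger,\qquad
 \partial_xC=-\sum_yK_y^\dagger PK_xY^\dagger K_y .
\]
We now integrate by parts twice, using
$X_i^\dagger=\sum_x\overline{G_{ix}}K_x^\dagger$ and \eqref{eq:ibp}. All functions
involved are smooth and, with their derivatives, polynomially bounded because
$t>0$. The first integration gives
\begin{equation}
 \Exp\Tr[CS_{ii}]=\Exp\Tr[X_i^\dagger Y]\leq m .
 \label{eq:ibp-one}
\end{equation}
With $Z_{xy}=P^{1/2}K_xY^\dagger K_y\Lambda^{1/2}$, the second gives
\begin{equation}
 \Exp\Tr[\Lambda X_i^\dagger YC]
 =\Exp\Tr[\Lambda CS_{ii}C]-\Exp\sum_{x,y}\Tr[Z_{yx}^\dagger Z_{xy}].
 \label{eq:ibp-two}
\end{equation}
The left side has modulus at most one. By Cauchy--Schwarz and \eqref{eq:Y},
\[
 \Bigl|\sum_{x,y}\Tr[Z_{yx}^\dagger Z_{xy}]\Bigr|
 \leq\sum_{x,y}\|Z_{xy}\|_2^2
 =\Tr[\omega_\B YCY^\dagger]\leq\|\omega_\B\|\Tr[CS_{ii}].
\]
Together with \eqref{eq:ibp-one} and \eqref{eq:ibp-two}, this proves, uniformly
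in $t$,
\begin{equation}
 \Exp\Tr[\Lambda CS_{ii}C]\leq1+\delta .
 \label{eq:key}
\end{equation}

It remains to pass to the positive part. Write $\Delta=S-I+T$ with $T=(I-S)_+$.
By functional calculus, $T\leq I$ and $T\leq|X^\dagger X-I|+tI$. Wick's formula
shows that each diagonal block of $\Exp(X^\dagger X-I)^2$ equals
$D\sum_xK_x^\dagger\mu K_x$. For the state $\pi=I_\Mh/D\otimes\Lambda$, it follows
that
\[
 \Exp\Tr[\pi(X^\dagger X-I)^2]=D\Tr[\omega_\B\mu]\leq D\delta,
 \qquad\text{so}\qquad
 \Exp\Tr[\pi T]\leq\sqrt{D\delta}+t .
\]
We also have $CTC\leq2T+2(I-C)^2$ and $\Tr[\Lambda C^2]\geq1-2D\delta$. Averaging
\eqref{eq:key} over $i$, we conclude that
\[
 \Exp\Tr[\Lambda C\overline\Delta C]
 \leq(1+\delta)-(1-2D\delta)+2\sqrt{D\delta}+2t+2D\delta
 \leq7\sqrt{D\delta}+2t .\qedhere
\]
\end{proof}

\subsection{Failure analysis}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:coding}]
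We may assume that the right side of \eqref{eq:one-shot} is positive.

\emph{First stage.} Apply the Gaussian ensemble with target $\M=\Ls\R'$, where
$|\Ls|=L$ and $|\R'|=b:=2dL$. Thus $D=2dL^2$. We identify hatted systems with
their unhatted copies when writing operators. For $t\geq0$, let $q_t(G)$ be the
maximum of $b^{-1}\Tr[\sigma(I_{\R'}\otimes\Lambda)]$ over operators $\sigma$ on
$\R'\Env$ satisfying
\begin{equation}
 0\leq\sigma\leq I,\qquad
 I_\Ls\otimes\sigma\leq X^\dagger X+tI,\qquad
 \sigma\leq\frac2b\,I_{\R'}\otimes\Tr_{\R'}\sigma .
 \label{eq:feasible}
\end{equation}
We claim that
\begin{equation}
 \Exp q_0(G)\geq a:=\Tr\omega-22L^3\sqrt{d\,m\,\|\omega_\B\|}.
 \label{eq:stage-one}
\end{equation}
Since $q_0$ is homogeneous in $\Lambda$ and $\Tr\omega\leq1$, it suffices to prove
this for $\omega/\Tr\omega$. So assume $\Tr\omega=1$. We may also assume
$D\delta\leq1$, as otherwise $a<0$. In the notation of Lemma~\ref{lem:inverse}, set
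\[
 \sigma_t=\bigl(I+L\Tr_\Ls\Delta+L^2I_{\R'}\otimes\overline\Delta\bigr)^{-1}.
\]
The Weyl sum on $\Ls$ gives $\Delta\leq LI_\Ls\otimes\Tr_\Ls\Delta$. Hence
$S\leq I+\Delta\leq I_\Ls\otimes\sigma_t^{-1}$, and inversion gives the second
condition in \eqref{eq:feasible}. Next,
$b^{-1}\Tr_{\R'}(L\Tr_\Ls\Delta)=L^2\overline\Delta$. The operator Jensen
inequality for the inverse, under the unital map $b^{-1}\Tr_{\R'}$, yields
\[
 \frac1b\Tr_{\R'}\sigma_t\geq(I+2L^2\overline\Delta)^{-1}
 \geq\frac12(I+L^2\overline\Delta)^{-1}.
\]
As $\sigma_t\leq I_{\R'}\otimes(I+L^2\overline\Delta)^{-1}$, the first and third
conditions hold as well. Finally, $A^{-1}\geq2C-CAC$ for $A>0$ and Hermitian $C$.
Therefore
\[
 q_t(G)\geq\Tr[\Lambda(I+2L^2\overline\Delta)^{-1}]
 \geq1-\Tr[\Lambda(I-C)^2]-2L^2\Tr[\Lambda C\overline\Delta C],
\]
and Lemma~\ref{lem:inverse} gives $\Exp q_t\geq1-15L^2\sqrt{D\delta}-4L^2t$. By
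compactness, $q_t(G)$ decreases to $q_0(G)$ as $t\downarrow0$. Bounded convergence
and $15\sqrt2\leq22$ prove \eqref{eq:stage-one}.

Return to the given $\omega$, and use \eqref{eq:select} to fix $G$ with
$q_0(G)/\nu(G)\geq a$. Let $\sigma$ attain $q_0(G)$. Bob applies
\eqref{eq:decoder} with $\Sigma=I_\Ls\otimes\sigma$. This produces the source
\[
 \Phi_L\otimes\omega',\qquad
 \omega'=\frac1{\nu(G)}\,
 \sigma^{1/2}\bigl(\Phi_{\R'\widehat{\R}'}\otimes\Lambda\bigr)\sigma^{1/2},
\]
in which $\sigma$ acts on Bob's systems $\widehat{\R}'\Env$. Here
$\Tr\omega'\geq a$ and $\rank\omega'\leq m$. The support of $\omega'$ is the range
of $V=\sum_{c=1}^b\ket c\otimes\sigma^{1/2}(\ket c\otimes I_\Env)$, and
$V^\dagger V=\Tr_{\R'}\sigma$. Its support projection
$\Pi'=V(V^\dagger V)^+V^\dagger$ thus satisfies
\[
 \Tr_{\R'}\Pi'=\sigma^{1/2}\bigl(I\otimes(\Tr_{\R'}\sigma)^+\bigr)\sigma^{1/2}
 \leq\frac2bI,
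\]
by the third condition in \eqref{eq:feasible}.

\emph{Second stage.} By \eqref{eq:seed}, the new source has
$u\leq2/(bL)=1/(dL^2)$ and $v\leq1/L$. Its reference has dimension $2dL^2$. Apply
Lemma~\ref{lem:gram} to it with target dimension $d$, so that $\kappa\leq1/L$, and
with $\ell=1+\ln(4d^2L^2m)$. A second use of \eqref{eq:select} gives an exact code
with $p\geq a-7\ell/L$. The preparation arises from $\phi$ by linear maps on the
reference, which proves the support statement. Both maps are fixed in advance,
so the channel is used only once.
\end{proof}

\subsection{Exact transmission}
\label{sec:transmission}

\begin{lemma}
\label{lem:transmission}
An exact generation code of dimension $d$ and success probability $p>0$ yields an
exact transmission code of dimension $\lceil d/2\rceil$ and success probability
$p/(2-p)$, whose encoder is an isometry into $\supp\psi_\A$. Conversely, an exact
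transmission code yields an exact generation code with the same dimension and at
least the same success probability.
\end{lemma}

\begin{proof}
Write $\ket\psi=(I\otimes Z)\ket\Phi$, with $\Tr Z^\dagger Z=d$. By the Choi
correspondence, $\D\circ\N(Z\xi Z^\dagger)=p\,\xi$ for all $\xi$. Taking traces
gives $Z^\dagger Z\geq pI$. The eigenvalues of $Z^\dagger Z-pI$ have mean $1-p$, so
at least $\lceil d/2\rceil$ of them are at most $2(1-p)$. Restrict to the span of
that many corresponding eigenvectors, and encode with the isometry $V$ in the
polar decomposition $Z=V|Z|$. Bob obtains $p|Z|^{-1}\xi|Z|^{-1}$, and applies
$|Z|/\sqrt{2-p}$, which is a contraction on this subspace.

Conversely, the identity map has Choi rank one. Each Kraus operator $Z_c$ of the
encoder therefore satisfies $\D\circ\N(Z_c\xi Z_c^\dagger)=p_c\xi$. Since
$\sum_cp_c=p$ and $\sum_c\Tr Z_c^\dagger Z_c/d=1$, one of the vectors
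$(I\otimes Z_c)\ket\Phi$, once normalized, succeeds with probability at least $p$.
\end{proof}

\begin{corollary}
\label{cor:block}
Let $\omega_n$ be sources for $\N^{\otimes n}$, with ranks $m_n\leq2^{O(n)}$.
Suppose that $1-\Tr\omega_n$ decays exponentially and that
$m_n\|(\omega_n)_\B\|\leq2^{-nr}$ for large $n$. Then every rate $0\leq R<r$ is
achieved by exact transmission codes with exponentially small failure probability.
\end{corollary}

\begin{proof}
Take $d=2\lceil2^{nR}\rceil$ and $L=\lceil2^{n(r-R)/8}\rceil$. Both losses in
\eqref{eq:one-shot} are $O(n2^{-n(r-R)/8})$. Now apply
Lemma~\ref{lem:transmission}.
\end{proof}

\section{Capacity bounds}
\label{sec:capacity}

In this section $\N$ is finite dimensional. Let
$\rho_{\R\B}=(\id_\R\otimes\N)(\phi_{\R\A})$ for a pure state $\phi$. Choose an
orthonormal basis $\{\ket x\}$ of $\R$, an orthonormal eigenbasis $\{\ket y\}$ of
$\rho_\B$, and any basis $\{\ket{v_k}\}$ of $\supp\rho_{\R\B}$. Let $\mathcal P$ be
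the set of distributions $P_{XYK}$ with
\[
 P_X(x)=\bra x\rho_\R\ket x,\qquad
 P_Y(y)=\bra y\rho_\B\ket y,\qquad
 P(x,y,k)=0\ \text{ whenever }\braket{xy|v_k}=0 .
\]
This set is compact. It is nonempty because the distribution
$\bra{xy}\rho\ket{xy}$ extends to an element of it. The following rate and
factorization condition are quantum counterparts of the classical ones in
\cite{CN,ACZ}.

\begin{theorem}[Single-letter achievable rate]
\label{thm:rate}
For every such choice,
\begin{equation}
 \Qu(\N)\geq H(\B)_\rho-\max_{P\in\mathcal P}H(K)_P,
 \label{eq:rate}
\end{equation}
with exponentially small failure probability at all smaller rates. In particular,
$\Qu(\N)\geq I(\R\rangle\B)_\rho$ whenever $\rho_{\R\B}=(a_\R\otimes b_\B)\Pi$, where
$a_\R,b_\B>0$ and $\Pi$ is the support projection of $\rho_{\R\B}$.
\end{theorem}

\begin{proof}
Let $T_\R$ and $T_\B$ project onto the strongly $\epsilon$-typical sequences for
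$P_X$ and $P_Y$. Then
\[
 \omega_n=(T_\R\otimes T_\B)\rho^{\otimes n}(T_\R\otimes T_\B)
\]
is a source, and $1-\Tr\omega_n$ decays exponentially. Below, $o(1)$ vanishes as
$\epsilon\to0$. From $(\omega_n)_\B\leq T_\B\rho_\B^{\otimes n}T_\B$ we get
$\|(\omega_n)_\B\|\leq2^{-n(H(\B)_\rho-o(1))}$.

The support of $\omega_n$ is spanned by the vectors
$(T_\R\otimes T_\B)\ket{v_{k_1}}\cdots\ket{v_{k_n}}$. Such a vector vanishes unless
there are typical $x^n,y^n$ with $\braket{x_iy_i|v_{k_i}}\neq0$ for every $i$. The
joint type of $(x^n,y^n,k^n)$ then satisfies the support condition of
$\mathcal P$, and satisfies the marginal conditions up to $O(\epsilon)$. By
compactness, the type of $k^n$ has entropy at most $\max_{\mathcal P}H(K)+o(1)$.
Counting types gives
$\rank\omega_n\leq\operatorname{poly}(n)\,2^{n(\max_{\mathcal P}H(K)+o(1))}$, and
Corollary~\ref{cor:block} proves \eqref{eq:rate}.

Suppose $\rho=(a\otimes b)\Pi$. Since $\rho$ is Hermitian, it commutes with
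$a\otimes b$, and hence with $a^{\mathrm it}\otimes b^{\mathrm it}$ for real $t$.
Thus $\rho_\R$ commutes with $a$, and $\rho_\B$ with $b$. Choose common eigenbases,
and let $v_k$ be orthonormal eigenvectors of $\rho$ with eigenvalues
$\lambda_k>0$. Then $\braket{xy|v_k}\neq0$ forces $\lambda_k=a_xb_y$. For
$P\in\mathcal P$, Gibbs' inequality gives
\[
 H(K)_P\leq-\Exp_P\log\lambda_K
 =-\Tr[\rho_\R\log a]-\Tr[\rho_\B\log b]=H(\R\B)_\rho .\qedhere
\]
\end{proof}

\begin{corollary}[Regularized formula]
\label{cor:formula}
We have
\begin{equation}
 \Qu(\N)=\sup_n\frac1n\sup_{\phi,\{\F_j\}}
 \sum_jp_j\bigl(H(\B)_{\rho^j}-\log\rank\rho^j_{\R\B}\bigr).
 \label{eq:formula}
\end{equation}
Here $\phi_{\R\A^n}$ is a pure state, $\{\F_j\}$ is a finite instrument on the
output, and $p_j\rho^j=(\id_\R\otimes(\F_j\circ\N^{\otimes n}))(\phi)$ with
$\Tr\rho^j=1$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rate} to the channel
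$\sum_j\ket j\!\bra j\otimes\F_j\circ\N^{\otimes n}$, with bases that respect the
label $j$. The output entropy is $H(p)+\sum_jp_jH(\B)_{\rho^j}$. The marginal
$P_Y$ fixes the distribution of $j$, so
$H(K)_P\leq H(p)+\sum_jp_j\log\rank\rho^j$. This proves achievability.

Conversely, Lemma~\ref{lem:transmission} turns a transmission code into a
generation code, say with parameters $(d,p)$. Use its decoder as one branch of an
instrument, and discard Bob's system on the other branch. The first branch
contributes $p\log d$, and the second at least $-(1-p)\log d$. Let $p\to1$.
\end{proof}

We next give a single-letter converse. Let $\mathcal S$ be the span of the Kraus
operators of $\N$, and $\mathcal S_r$ the span of the elements of $\mathcal S$ of
rank at most $r$. Minimal Kraus families are the orthonormal bases of
$\mathcal S$ for a fixed inner product. We can therefore choose one, $\{N_k\}$,
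that contains a basis of every $\mathcal S_r$. Let $r_k$ be the least $r$ with
$N_k\in\mathcal S_r$.

\begin{proposition}[Rank converse]
\label{prop:converse}
We have $\Qu(\N)\leq\|\sum_k(\log r_k)N_k^\dagger N_k\|$. If $\mathcal S$ is spanned
by operators of rank one, then every exact transmission code for $\N^{\otimes n}$
with $d\geq2$ has $p=0$.
\end{proposition}

\begin{proof}
Let $F$ and $Z$ be Kraus operators of the decoder and the encoder. As in
\cite[Theorem~1]{KPP}, exactness implies $FNZ\in\mathbb CI_d$ for every
$N\in\mathcal S^{\otimes n}$. Hence $FNZ=0$ on the span of the elements of rank
less than $d$. That span contains $N_{k_1}\otimes\cdots\otimes N_{k_n}$ whenever
$\prod_ir_{k_i}<d$, which proves the second claim. In general, only sequences
with $\prod_ir_{k_i}\geq d$ contribute to $p$. Markov's inequality gives
\[
 p\leq d^{-s}\Bigl\|\sum_kr_k^sN_k^\dagger N_k\Bigr\|^n,\qquad s>0 .
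\]
The first claim follows as $s\downarrow0$, since $\sum_kN_k^\dagger N_k=I$.
\end{proof}

For example, consider a channel that transmits a qubit perfectly with probability
$q\in(0,1)$. Otherwise it raises a flag and applies a phase flip with probability
$\epsilon\in(0,1/2)$. Proposition~\ref{prop:converse} gives $\Qu\leq q$. For a
maximally entangled input, use the support basis consisting of the unflagged
$\ket\Phi$ and the flagged $\ket{00},\ket{11}$. Then $Y$ determines $K$, and
\eqref{eq:rate} equals $H(Y|K)=q$. Thus $\Qu=q$, although the coherent information
is $1-(1-q)h(\epsilon)>q$, where $h$ is the binary entropy. In particular, $\Qu$
can lie strictly between $0$ and $Q$.

\section{Qubit and bosonic channels}
\label{sec:channels}

The amplitude-damping channel has Kraus operators
$\operatorname{diag}(1,\sqrt{1-\gamma})$ and $\sqrt\gamma\ket0\!\bra1$.

\begin{theorem}[Qubit channels]
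\label{thm:qubit}
Let $\N$ be a channel from a qubit to a qubit. If $\N$ is an amplitude-damping
channel up to input and output unitaries, then
\[
 \Qu(\N)=Q(\N)=\max_{q\in[0,1]}\bigl[h((1-\gamma)q)-h(\gamma q)\bigr].
\]
Otherwise, every exact transmission code for $\N^{\otimes n}$ with $d\geq2$ has
$p=0$, for every $n$.
\end{theorem}

\begin{proof}
For the input $\sqrt{1-q}\ket{00}+\sqrt q\ket{11}$, the support of the output is
spanned by $v_0=\sqrt{1-q}\ket{00}+\sqrt{q(1-\gamma)}\ket{11}$ and
$v_1=\sqrt{q\gamma}\ket{10}$. Every $P\in\mathcal P$ has $K=X-Y$, so
$P_K(1)=\gamma q$. Theorem~\ref{thm:rate} achieves the displayed rate, which is
the quantum capacity \cite{GF}.

By Proposition~\ref{prop:converse}, it remains to show that $\N$ is amplitude
damping unless $\mathcal S$ is spanned by operators of rank one. If
$\dim\mathcal S=1$, the channel is unitary, which is the case $\gamma=0$. If
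$\dim\mathcal S=4$, matrix units span $\mathcal S$. If $\dim\mathcal S=3$, then
$\mathcal S=\{N:\Tr[CN]=0\}$ for some $C\neq0$. Multiplication by invertible
matrices on both sides preserves ranks and reduces to $C=I$ or
$C=\ket0\!\bra0$. These two spaces are spanned by nilpotent matrices and by matrix
units, respectively.

If $\dim\mathcal S=2$, the determinant is a binary quadratic form on $\mathcal S$.
Singular matrices span $\mathcal S$ unless this form vanishes on exactly one line.
In that case, choose a Kraus pair with $N_1$ on the line. After input and output
unitaries, $N_1=\sqrt\gamma\ket0\!\bra1$ with $\gamma>0$, and
$N_0=U\operatorname{diag}(1,\sqrt{1-\gamma})$ with $U$ unitary. Then
\[
 \det(sN_0+tN_1)=s\bigl(s\det N_0-t\sqrt\gamma\bra1U\ket0\bigr).
\]
Uniqueness of the line forces $\bra1U\ket0=0$. So $U$ is diagonal, and a further
output unitary removes it.
\end{proof}

A single-mode phase-insensitive Gaussian channel $\N_{\tau,\eta}$ of gain $\tau>0$
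is a quantum-limited channel followed by a random Gaussian displacement of
variance $\eta\geq0$. The quantum-limited channel is pure loss for $\tau\leq1$ and
the amplifier for $\tau\geq1$. We write $\Qu(\N,\bar n)$ and $Q(\N,\bar n)$ for the
capacities when every encoded state of $n$ modes has mean photon number at most
$n\bar n$. Let $g(x)=(x+1)\log(x+1)-x\log x$.

\begin{theorem}[Bosonic channels]
\label{thm:bosonic}
For $0<\bar n<\infty$,
\[
 \Qu(\N_{\tau,0},\bar n)=Q(\N_{\tau,0},\bar n)=
 \begin{cases}
 \max\{0,\;g(\tau\bar n)-g((1-\tau)\bar n)\},&\tau\leq1,\\
 g(\tau\bar n+\tau-1)-g((\tau-1)(\bar n+1)),&\tau\geq1 .
 \end{cases}
\]
Every smaller rate is achieved with a fixed total photon number and exponentially
small failure probability. If $\eta>0$, every exact transmission code for
$\N_{\tau,\eta}^{\otimes n}$ with $d\geq2$ has $p=0$, even without an energy
constraint.
\end{theorem}

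\begin{proof}
The value of $Q$ is given in \cite{WQ}, so for $\eta=0$ only achievability is
needed. Let $\mathcal H_w$ be the $w$-photon subspace of $n$ modes. Its dimension
is $D_w=\binom{n+w-1}{w}=2^{ng(w/n)+O(\log n)}$ for $w=O(n)$. Take
$w=\lfloor n\bar n\rfloor$ and an input maximally entangled on $\mathcal H_w$.

Each mode has one Kraus operator for every number of photons lost or gained.
Hence $D_j$ product Kraus operators change the total by $j$, and they map
$\mathcal H_w$ into $\mathcal H_{w\mp j}$. The distribution $p_j$ of $j$ is the same
for every state of $\mathcal H_w$. For loss it is binomial with parameters
$(w,1-\tau)$. For amplification, $j$ is a sum of $w+n$ independent geometric
variables of mean $\tau-1$. The channel is covariant under passive unitaries,
which act irreducibly and inequivalently on the photon-number subspaces. Bob's
marginal is therefore $\bigoplus_jp_jI/D_{w\mp j}$.

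Let $c=(1-\tau)\bar n$ for loss and $c=(\tau-1)(\bar n+1)$ for amplification. Bob
counts photons and continues only if $|j-nc|\leq n\epsilon$, which fails with
exponentially small probability. The resulting source satisfies
\[
 \rank\omega_n\leq\sum_{|j-nc|\leq n\epsilon}D_j,\qquad
 \|(\omega_n)_\B\|\leq\max_{|j-nc|\leq n\epsilon}D_{w\mp j}^{-1}.
\]
As $\epsilon\to0$, Corollary~\ref{cor:block} achieves all rates below
$g(\bar n\mp c)-g(c)$. By the support statements in Theorem~\ref{thm:coding} and
Lemma~\ref{lem:transmission}, the codes lie in $\mathcal H_w$.

Now let $\eta>0$. Let $F$ be a Kraus operator of the decoder, and $Z$ one of
$\N_{\tau,0}^{\otimes n}\circ\Enc$. Exactness gives $FOZ\in\mathbb CI_d$ for almost
every displacement operator $O$, and by continuity for all of them. Their span is
weakly dense in the bounded operators, so this holds for every bounded $O$. For
$O$ of rank one, $FOZ$ must then vanish. Hence $F=0$ or $Z=0$, and $p=0$.
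\end{proof}

Finally, we compare with the infidelity bound
$c_\alpha2^{-\frac{1-\alpha}\alpha(I_\alpha(\R\rangle\B)_\rho-\log d)}$ of
\cite{Cheng26}, where $\alpha\in[1/2,1)$, $c_\alpha\in[1/2,1]$, and
\[
 I_\alpha(\R\rangle\B)_\rho
 =-\frac\alpha{1-\alpha}\log\Tr\bigl[(\Tr_\R\rho_{\R\B}^\alpha)^{1/\alpha}\bigr].
\]

\begin{proposition}[Heralded Petz--R\'enyi bound]
\label{prop:renyi}
Let $\N$ be a pure-loss or amplitude-damping channel. Let $\rho_{\R\B}$ be the
output of $\N^{\otimes n}$ for an input maximally entangled on the subspace with
$w$ excitations, with $|\R|$ equal to the dimension of that subspace. For
amplitude damping, assume $w\leq n/2$. For all $d\geq2$ and $\alpha\in[2/3,1)$,
there is an exact generation code of dimension $d$ with
\[
 1-p\leq7\bigl(1+\ln(2d|\R|^2)\bigr)\,
 2^{-\frac{1-\alpha}\alpha(I_\alpha(\R\rangle\B)_\rho-\log d)} .
\]
\end{proposition}

\begin{proof}
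Bob measures the number $j$ of lost excitations. Put $(m_j,b_j)=(D_j,D_{w-j})$ for
pure loss and $(m_j,b_j)=\bigl(\binom nj,\binom n{w-j}\bigr)$ for amplitude
damping. In both cases $m_j,b_j\leq|\R|$. Given $j$, the marginals on the
environment, on $\B$, and on $\R$ are maximally mixed, with dimensions $m_j$,
$b_j$, and $|\R|$. For pure loss this follows from passive covariance. For
amplitude damping it follows from covariance under local phases and permutations.
Thus $\rho=\bigoplus_jp_j\Pi_j/m_j$, with projections $\Pi_j$ of rank $m_j$.

Sector $j$ has $u_j=m_j/b_j$, and \eqref{eq:v-bound} gives
$v_j\leq m_j/|\R|\leq u_j$. In particular, $v_j\leq\sqrt{du_j}$ whenever
$du_j\leq1$. Apply Lemma~\ref{lem:gram} to all sectors with the same $G$ and with
$\ell=1+\ln(2d|\R|^2)$, and then use \eqref{eq:select}. For
$s=(1-\alpha)/\alpha\leq1/2$, we obtain
\[
 1-p\leq\sum_jp_j\min\bigl\{1,7\ell\sqrt{du_j}\bigr\}
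 \leq7\ell d^s\sum_jp_ju_j^s .
\]
On sector $j$, $\Tr_\R\rho^\alpha$ equals $(p_j/m_j)^\alpha u_jI$. Hence
$\sum_jp_ju_j^s=2^{-sI_\alpha(\R\rangle\B)_\rho}$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Unambiguous discrimination of the Weyl orbit corresponds to quantum codes that
never make an undetected error. The packing argument survives this requirement
when the entropy of the environment is replaced by the logarithm of a rank. For
amplitude damping, pure loss, and quantum-limited amplification, conversion of all
noise into erasures therefore costs no rate. This conclusion depends on the exact
noise model, as Theorems~\ref{thm:qubit} and~\ref{thm:bosonic} also show.

We do not obtain a single-letter formula for general channels, and
\eqref{eq:formula} still contains an optimization over instruments. We have not
characterized the channels with $\Qu=Q$ beyond the two families above. The codes
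are random, and we have optimized neither their complexity nor their failure
exponent.

\appendix
\section{Auxiliary lemmas}
\label{app:aux}

\subsection{Factorization}

The following is the finite-dimensional case of Douglas's lemma.

\begin{lemma}
\label{lem:douglas}
If $Y^\dagger Y\leq X^\dagger X$, then $F=YX^+$ is a contraction and $FX=Y$.
\end{lemma}

\begin{proof}
We have $F^\dagger F\leq(XX^+)^\dagger XX^+\leq I$. Also $\ker X\subseteq\ker Y$, so
$YX^+X=Y$.
\end{proof}

Regard bipartite vectors as matrices. The lemma then says that a purification of
$\theta$ can be mapped to any purification of $\sigma\leq\theta$ by a contraction
on the purifying system.

\subsection{Gaussian estimates}

\begin{lemma}[{\cite[Theorem~4.1.1]{Tropp}}]
\label{lem:series}
Let $Z=\sum_a\zeta_aB_a$ be a finite sum, with fixed $n_1\times n_2$ matrices $B_a$
and independent standard complex Gaussians $\zeta_a$. Put
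$V=\max\{\|\Exp ZZ^\dagger\|,\|\Exp Z^\dagger Z\|\}$. Then
\[
 \Exp\|Z\|^2\leq2V\bigl(1+\ln(n_1+n_2)\bigr).
\]
\end{lemma}

Applied to the real and imaginary parts of the $\zeta_a$, the cited theorem gives
$\Pr[\|Z\|\geq t]\leq(n_1+n_2)e^{-t^2/2V}$. Integrating the minimum of this bound
and one gives the stated form.

We also use Gaussian integration by parts. If $\zeta$ has density
$\pi^{-1}e^{-|\zeta|^2}$, and $f$ is smooth with $f$ and its first derivatives
polynomially bounded, then
\begin{equation}
 \Exp[\overline\zeta f]=\Exp[\partial f/\partial\zeta].
 \label{eq:ibp}
\end{equation}

\end{document}
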